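\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\wt}{\widetilde}
\newcommand{\nf}[1]{\|#1\|_F}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A short proof of structured backward error formulas\\
for matrix pencils from optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the formulas and bounds of Mehl, Mehrmann, and Sharma
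on structured eigenvalue and eigenpair backward errors of optimal control pencils.
As in their work, the eigenvalue is nonzero and purely imaginary, the state weight
is zero, the control weight is positive definite and unperturbed, and the Frobenius
norm is used. The proof rests on a description of the kernel of the perturbed
pencil, one orthogonal projection, and the Cauchy--Schwarz inequality. It needs no
mapping theorem and treats the different choices of perturbed blocks together.
The same approach gives the exact values of those symmetry-structure-preserving
eigenpair backward errors for which these authors obtained bounds.
\end{abstract}

\noindent\textbf{Keywords:} backward error, even matrix pencil, optimal control,
orthogonal projection.

\noindent\textbf{AMS subject classification:} 15A22, 15A60, 65F15.

\section{Introduction}

This paper is concerned with structured backward errors of the even matrix pencil
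\begin{equation}\label{eq:L}
L(z)=\begin{bmatrix}0&J-R&B\\(J-R)^H&0&0\\B^H&0&S\end{bmatrix}
+z\begin{bmatrix}0&E&0\\-E^H&0&0\\0&0&0\end{bmatrix}.
\end{equation}
Here $J\in\C^{n,n}$ is skew-Hermitian, $R,E\in\C^{n,n}$ are Hermitian,
$B\in\C^{n,m}$, and $S\in\C^{m,m}$ is Hermitian positive definite. The pencil
describes the optimality conditions for minimizing $\int u^HSu\,dt$ subject to
$E\dot x=(J-R)x+Bu$, see \cite{Meh91}. Eigenvalues on the imaginary axis obstruct
the solution of this problem. One therefore asks how much $J,R,E,B$ must be changed
to make a given $\lambda\in i\R\setminus\{0\}$ an eigenvalue, possibly with a
prescribed eigenvector. The changes may be arbitrary
(\emph{block-structure-preserving}) or may be required to keep the symmetries of
$J,R,E$ (\emph{symmetry-structure-preserving}).

We write $\|\cdot\|$ for the Euclidean vector norm, $\nf{\cdot}$ for the Frobenius
norm, $\sigma_{\min}$ for the smallest singular value, and $X^\dagger$ for the
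Moore--Penrose inverse. Thus $v^\dagger=v^H/\|v\|^2$ for a vector $v\ne0$, and
$0^\dagger=0$. The Hermitian and skew-Hermitian parts of a square matrix $X$ are
$X_\pm=(X\pm X^H)/2$. They satisfy $\nf{X}^2=\nf{X_+}^2+\nf{X_-}^2$.

Eigenpair backward errors for linear structures can in general be reduced to
minimal norm solutions of underdetermined linear systems, and explicit formulas
are known for many structures, see \cite{HigH98,Tis03}. For the pencil
\eqref{eq:L}, Mehl, Mehrmann, and Sharma \cite{MMS} treated eleven choices of
perturbed blocks. Their results culminate in \cite[Theorem~6.3]{MMS}, where all
four blocks are perturbed, and we refer to this as their main theorem. Baghel and
Sharma \cite{BagS22} continued this work by solving mapping problems with further
structure, such as semidefiniteness. Backward errors for the complete
eigenstructure of related pencils are studied in \cite{MehV20}.

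The only earlier proof of the main theorem that we know is the one in \cite{MMS}.
It writes the perturbed eigenvalue equation as a two-sided mapping problem
$\Delta u=r$, $\Delta^Hw=s$ for an $n\times(n+m)$ matrix, converts the infima by
means of equivalence lemmas, and rescales the data. It then invokes three
assertions of a theorem of Kahan, Parlett, and Jiang \cite{KahPJ82}: the
solvability criterion, the minimal Frobenius norm, and the minimal spectral norm.
The last of these leads to a min--max problem for the eigenvalue backward error.

We start instead from the fact that the perturbed pencil again has the block form
\eqref{eq:L}, and that on the imaginary axis the kernel of every such pencil can
be read off. This separates the perturbation of $B$ from the other three. It also
shows that the perturbed value of $J-R+\lambda E$ merely has to lie in a linear
subspace whose orthogonal projector is explicit. No solvability criterion,
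rescaling, spectral norm, or min--max problem is then needed, and vanishing
components of the eigenvector require no separate treatment.

Section~\ref{sec:pre} contains the kernel lemma, and Section~\ref{sec:def} the
definitions. In Section~\ref{sec:main} we prove the main theorem together with its
analogues for fewer blocks. The later sections are not needed for this proof.
Section~\ref{sec:rest} derives the remaining backward error formulas of
\cite{MMS}, with a correction to one finiteness condition.
Section~\ref{sec:exact} replaces the bounds by exact values, which answers the
question on eigenpairs raised after \cite[Example~4.11]{MMS}.

\section{Preliminaries}\label{sec:pre}

We use two elementary facts on the Frobenius norm. First, if $P$ and $P'$ are
orthogonal projectors, then $X\mapsto PXP'$ is idempotent and self-adjoint for the
trace inner product. Hence
\begin{equation}\label{eq:pyth}
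\nf{X}^2=\nf{PXP'}^2+\nf{X-PXP'}^2 .
\end{equation}
Second, for scalars $c_k$ with $\gamma=\sum_k|c_k|^2>0$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:cs}
X=\sum_kc_kX_k\quad\Longrightarrow\quad
\sum_k\nf{X_k}^2\ge\frac{\nf{X}^2}{\gamma},
\end{equation}
with equality for $X_k=\bar c_kX/\gamma$. This is the usual way of distributing a
perturbation over several coefficients, and it is used in \cite{MMS} as well.

Vectors $x\in\C^{2n+m}$ are always partitioned as $x=[x_1^T\ x_2^T\ x_3^T]^T$ with
$x_1,x_2\in\C^n$ and $x_3\in\C^m$. The argument in the next lemma is familiar from
saddle point matrices \cite{BenGL05} and from linear quadratic control
\cite{Meh91}.

\begin{lemma}\label{lem:ker}
Let $A\in\C^{n,n}$ and $B\in\C^{n,m}$ be arbitrary, and let $S\in\C^{m,m}$ be
Hermitian positive definite. Then
\[
\begin{bmatrix}0&A&B\\A^H&0&0\\B^H&0&S\end{bmatrix}x=0
\quad\Longleftrightarrow\quad
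x_3=0,\quad Ax_2=0,\quad x_1^HA=0,\quad x_1^HB=0 .
\]
\end{lemma}

\begin{proof}
The last two block rows say that $x_1^HA=0$ and $x_1^HB=-x_3^HS$. The first then
gives $0=x_1^H(Ax_2+Bx_3)=-x_3^HSx_3$. Thus $x_3=0$, and hence $Ax_2=0$ and
$x_1^HB=0$. The converse is clear.
\end{proof}

\section{Structured backward errors}\label{sec:def}

From now on $L(z)$ is as in \eqref{eq:L}, $\lambda\in i\R\setminus\{0\}$, and
$x\in\C^{2n+m}\setminus\{0\}$. The set $\cP\subseteq\{J,R,E,B\}$ lists the blocks
that may be perturbed, and it is assumed to contain at least one of $J,R,E$. Let
$\cB$ be the set of all complex block rows
$\delta=[\Delta_J\ \Delta_R\ \Delta_E\ \Delta_B]$ in which $\Delta_K$ has the size
of $K$ and $\Delta_K=0$ for $K\notin\cP$. Let $\cS\subseteq\cB$ be the subset on
which $\Delta_J$ is skew-Hermitian and $\Delta_R,\Delta_E$ are Hermitian.

Replacing each $K\in\{J,R,E,B\}$ in \eqref{eq:L} by $K-\Delta_K$ gives a pencil
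$L_\delta(z)$. We call $\delta$ \emph{feasible} if $L_\delta(\lambda)x=0$. The
block-structure-preserving eigenpair and eigenvalue backward errors of \cite{MMS}
are
\[
\eta^{\cB}(\cP,\lambda,x)=\inf\big\{\nf{\delta}\ \big|\ \delta\in\cB
\text{ feasible}\big\},\qquad
\eta^{\cB}(\cP,\lambda)=\inf_{x\ne0}\eta^{\cB}(\cP,\lambda,x),
\]
with $\inf\emptyset=\infty$. The symmetry-structure-preserving errors $\eta^{\cS}$
are obtained by putting $\cS$ in place of $\cB$.

Set $c_J=1$, $c_R=-1$, $c_E=\lambda$, except that $c_K=0$ if $K\notin\cP$, and let
\begin{equation}\label{eq:ab}
a=|c_R|^2,\qquad b=|c_J|^2+|c_E|^2 .
\end{equation}
Thus $a=1$ and $b=1+|\lambda|^2$ when all four blocks are perturbed. We put
\[
A=J-R+\lambda E,\qquad
\Delta=\Delta_J-\Delta_R+\lambda\Delta_E=c_J\Delta_J+c_R\Delta_R+c_E\Delta_E ,
\]
and, with the orthogonal projectors $Q_k=I_n-x_kx_k^\dagger$ for $k=1,2$,
\begin{equation}\label{eq:DC}
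D=A-Q_1AQ_2,\qquad C=B-Q_1B .
\end{equation}

\begin{proposition}\label{prop:feas}
A perturbation $\delta\in\cB$ is feasible if and only if
\begin{equation}\label{eq:feas1}
x_3=0,\quad (A-\Delta)x_2=0,\quad x_1^H(A-\Delta)=0,\quad x_1^H(B-\Delta_B)=0,
\end{equation}
or equivalently,
\begin{equation}\label{eq:feas2}
x_3=0,\qquad \Delta-Q_1\Delta Q_2=D,\qquad \Delta_B-Q_1\Delta_B=C .
\end{equation}
\end{proposition}

\begin{proof}
Since $\bar\lambda=-\lambda$, the matrix $L_\delta(\lambda)$ has the form in
Lemma~\ref{lem:ker}, with blocks $A-\Delta$ and $B-\Delta_B$. This gives
\eqref{eq:feas1}. Its last three equations mean that $A-\Delta=Q_1(A-\Delta)Q_2$
and $B-\Delta_B=Q_1(B-\Delta_B)$. Rearranging yields \eqref{eq:feas2}.
\end{proof}

We call $x$ \emph{admissible} if $x_3=0$ and, in the case $B\notin\cP$, also
$B^Hx_1=0$.

\section{Perturbations in some or all of the blocks $J$, $R$, $E$, and $B$}
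\label{sec:main}

For $\cP=\{J,R,E,B\}$ the following result is the main theorem of \cite{MMS}.
Remark~\ref{rem:same} translates between the two notations.

\begin{theorem}\label{thm:main}
Let $L(z)$ be as in \eqref{eq:L}, $\lambda\in i\R\setminus\{0\}$, and
$x\in\C^{2n+m}\setminus\{0\}$. Let $\cP$ contain at least one of $J,R,E$, and let
$a,b,D,C$ be given by \eqref{eq:ab} and \eqref{eq:DC}.
\begin{enumerate}
\item[1)] $\eta^{\cB}(\cP,\lambda,x)$ is finite if and only if $x$ is admissible,
and then
\[
\eta^{\cB}(\cP,\lambda,x)^2=\frac{\nf{D}^2}{a+b}+\nf{C}^2 .
\]
\item[2)] Suppose that $a,b>0$. Then $\eta^{\cS}(\cP,\lambda,x)$ is finite if and
only if $x$ is admissible, and then
\[
\frac{\nf{D}^2}{\max\{a,b\}}+\nf{C}^2\ \le\ \eta^{\cS}(\cP,\lambda,x)^2\ \le\
\frac{\nf{D_+}^2}{a}+\frac{\nf{D_-}^2}{b}+\nf{C}^2 .
\]
\item[3)] $\eta^{\cB}(\cP,\lambda)=\sigma_{\min}(A)/\sqrt{a+b}$. If $a=b=1$, then
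also $\eta^{\cS}(\cP,\lambda)=\sigma_{\min}(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:feas1}, no perturbation is feasible unless $x$ is admissible. So let
$x$ be admissible, and note that $C=0$ if $B\notin\cP$. By \eqref{eq:feas1}, every
$\delta$ with $\Delta=D$ and $\Delta_B=C$ is feasible. By \eqref{eq:feas2} and
\eqref{eq:pyth}, every feasible $\delta$ satisfies
\begin{equation}\label{eq:low}
\nf{\Delta}\ge\nf{D},\qquad\nf{\Delta_B}\ge\nf{C}.
\end{equation}

1) The inequality ``$\ge$'' follows from \eqref{eq:cs} and \eqref{eq:low}.
Equality is attained for $\Delta_B=C$ and $\Delta_K=\bar c_KD/(a+b)$, $K=J,R,E$.

2) For $\delta\in\cS$ we have $\Delta_+=c_R\Delta_R$ and
$\Delta_-=c_J\Delta_J+c_E\Delta_E$. So \eqref{eq:cs} gives
\begin{equation}\label{eq:f}
\nf{\delta}^2\ge f(\Delta)+\nf{\Delta_B}^2,\qquad\text{where}\quad
f(\Delta)=\frac{\nf{\Delta_+}^2}{a}+\frac{\nf{\Delta_-}^2}{b}.
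\end{equation}
The lower bound follows from $f(\Delta)\ge\nf{\Delta}^2/\max\{a,b\}$ and
\eqref{eq:low}. Any prescribed $\Delta$ is realized within $\cS$, with equality in
\eqref{eq:f}, by
\[
\Delta_R=\bar c_R\Delta_+/a,\qquad \Delta_J=\bar c_J\Delta_-/b,\qquad
\Delta_E=\bar c_E\Delta_-/b .
\]
Choosing $\Delta=D$ and $\Delta_B=C$ gives the upper bound.

3) For admissible $x\ne0$, one of $x_1,x_2$ is nonzero, so $A-D=Q_1AQ_2$ is
singular. A unit vector $v$ in its kernel gives
$\nf{D}\ge\|Dv\|=\|Av\|\ge\sigma_{\min}(A)$. On the other hand, take $x_1=0$,
$x_3=0$, and a unit vector $x_2$ with $\|Ax_2\|=\sigma_{\min}(A)$. This $x$ is
admissible, $C=0$, and $D=Ax_2x_2^H$ has norm $\sigma_{\min}(A)$. The claims now
follow from 1) and from 2), whose bounds coincide if $a=b=1$.
\end{proof}

\begin{remark}\label{rem:same}
In \cite[Theorem~6.3]{MMS} the eigenpair errors are expressed through the matrix
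\[
T_\rho=ru^\dagger+(sx_1^\dagger)^H(I_{n+m}-uu^\dagger),
\]
where
\[
u=\begin{bmatrix}\rho x_2\\x_3\end{bmatrix},\qquad r=Ax_2+Bx_3,\qquad
s=\begin{bmatrix}\bar\rho^{\,-1}A^Hx_1\\B^Hx_1+Sx_3\end{bmatrix},
\]
and $A^H=-(J+R+\lambda E)$. The cases $x_1=0$ and $x_2=0$, listed separately
there, are covered by $0^\dagger=0$. For $x_3=0$ we have
$u^\dagger=[\rho^{-1}x_2^\dagger\ \ 0]$ and $I_{n+m}-uu^\dagger=\diag(Q_2,I_m)$, so
\[
T_\rho=\big[\rho^{-1}A(I_n-Q_2)\ \ \ 0\big]
+(I_n-Q_1)\big[\rho^{-1}AQ_2\ \ \ B\big]=\big[\rho^{-1}D\ \ \ C\big].
\]
The matrix $[\widehat\Delta_1\ \widehat\Delta_2]$ of that theorem is $T_\rho$ with
$\rho=\sqrt{2+|\lambda|^2}$, and $[\wt\Delta_1\ \wt\Delta_2]$ is $T_1=[D\ \ C]$.
Hence its eigenpair formula and its bounds are exactly 1) and 2). Its eigenvalue
formula is
\[
\min\big\{\sigma_{\min}\big([\rho^{-1}A\ \ B]^H\big),\
\sigma_{\min}(A)/|\rho|\big\},\qquad \rho=\sqrt{2+|\lambda|^2}.
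\]
Since $\|[\rho^{-1}A\ \ B]^Hv\|\ge\|A^Hv\|/|\rho|$ for all $v$, the minimum always
equals the second term, which is the value in 3). The same identities, with
$|\rho|^2=a+b$ or $\rho=1$, apply to the other sets $\cP$ containing $B$. If
$B\notin\cP$, then the matrix $\widehat\Delta$ used in \cite{MMS} is $D$.
\end{remark}

\section{Perturbations with further restrictions}\label{sec:rest}

Two kinds of results in \cite{MMS} are not instances of Theorem~\ref{thm:main},
because $\Delta$ is forced to be skew-Hermitian or real. They follow by using
projectors that respect the restriction. The constructions below are the standard
ones for skew-Hermitian and real mappings, cf.\ \cite{AdhA13,MMS17}, and we include
the short verifications.

\subsection{Symmetry-structure-preserving perturbations only in $J$ and $E$}

The next statement is \cite[Theorem~4.6]{MMS}.

\begin{theorem}\label{thm:JE}
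Let $L(z),\lambda,x$ be as in Theorem~\ref{thm:main} and $\cP=\{J,E\}$. Set
$X=[x_2\ \ x_1]$, $Y=[Ax_2+Bx_3\ \ \ {-A^Hx_1}]$, and $W=YX^\dagger$. Then
$\eta^{\cS}(\cP,\lambda,x)$ is finite if and only if
\begin{equation}\label{eq:JE}
Y^HX=-X^HY,\qquad WX=Y,\qquad B^Hx_1+Sx_3=0,
\end{equation}
and then $\eta^{\cS}(\cP,\lambda,x)^2=
\big(2\nf{W}^2-\trace(WW^HXX^\dagger)\big)/(1+|\lambda|^2)$.
\end{theorem}

\begin{proof}
The $(1,2)$ entry of $Y^HX+X^HY$ is $x_3^HB^Hx_1$, so \eqref{eq:JE} implies
$x_3^HSx_3=0$ and hence that $x$ is admissible. Finiteness implies this too, so we
may assume it. Then $\delta\in\cS$ is feasible if and only if the skew-Hermitian
matrix $\Delta$ satisfies $\Delta X=Y$. By \eqref{eq:cs}, the least value of
$\nf{\delta}^2$ for a given skew-Hermitian $\Delta$ is
$\nf{\Delta}^2/(1+|\lambda|^2)$.

Put $Q=I_n-XX^\dagger$ and $F=W-W^HQ$. If $\Delta$ is skew-Hermitian and
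$\Delta X=Y$, then \eqref{eq:JE} holds, $\Delta(I_n-Q)=W$, and
$(I_n-Q)\Delta=-W^H$. Hence $\Delta-Q\Delta Q=F$, and $\nf{\Delta}\ge\nf{F}$ by
\eqref{eq:pyth}. Conversely, \eqref{eq:JE} implies that $FX=Y$ and that
\[
F=(X^\dagger)^H(X^HY)X^\dagger+(QW-W^HQ)
\]
is skew-Hermitian. Finally, $WQ=0$ gives
$\nf{F}^2=\nf{W}^2+\nf{QW}^2=2\nf{W}^2-\nf{XX^\dagger W}^2$.
\end{proof}

\subsection{Real perturbations}

Let $L(z)$ be real, and assume as in \cite{MMS} that $X_k=[x_k\ \ \bar x_k]$ has
rank two for $k=1,2$. Define $\wt Q_k=I_n-X_kX_k^\dagger$ and
\begin{gather*}
W_1=\big[A^Hx_1\ \ \overline{A^Hx_1}\big]X_1^\dagger,\qquad
W_2=\big[Ax_2\ \ \overline{Ax_2}\big]X_2^\dagger,\\
\wt D=W_2+W_1^H\wt Q_2,\qquad \wt C=B-\wt Q_1B .
\end{gather*}
The matrices $\wt Q_k,W_k,\wt D,\wt C$ are real, because conjugation only swaps
the two columns in each bracket and in $X_k$.

\begin{theorem}\label{thm:real}
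In the setting of Theorem~\ref{thm:main}, let $L(z)$ be real, let $X_1,X_2$ have
rank two, and let $E\notin\cP$. Then statements 1) and 2) hold for the backward
errors under real perturbations, if $D,C$ are replaced by $\wt D,\wt C$ and the
condition $x_2^TEx_1=0$ is added to admissibility.
\end{theorem}

\begin{proof}
Let $\delta$ be real and feasible. Then $x$ is admissible and $\Delta$ is real.
The equations \eqref{eq:feas1} and their conjugates give $\Delta(I_n-\wt Q_2)=W_2$,
$(I_n-\wt Q_1)\Delta=W_1^H$, and $X_1^H(B-\Delta_B)=0$. Thus
\[
\Delta-\wt Q_1\Delta\wt Q_2=\wt D,\qquad\Delta_B-\wt Q_1\Delta_B=\wt C,
\]
so that \eqref{eq:low} holds with $\wt D,\wt C$. They also give
$x_1^TAx_2=x_1^T\Delta x_2=x_1^T\bar Ax_2$. As $A-\bar A=2\lambda E$, the equality
of the outer terms is equivalent to $x_2^TEx_1=0$.

Conversely, let $x$ be admissible and $x_2^TEx_1=0$. Then
$x_1^H\overline{Ax_2}=x_1^HA\bar x_2$, and therefore
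$x_1^HW_2=x_1^HA(I_n-\wt Q_2)$. Since $X_k^\dagger X_k=I_2$, we also have
$W_2x_2=Ax_2$ and $W_1x_1=A^Hx_1$. Hence $\Delta=\wt D$ and $\Delta_B=\wt C$
satisfy \eqref{eq:feas1}, and $\wt C=0$ if $B\notin\cP$. The $c_K$ are real, so the
proofs of 1) and 2) now apply unchanged.
\end{proof}

This gives the real formulas in \cite[Theorems~4.14, 4.17, 5.3, 5.4 and
Remark~4.18]{MMS}. For $x_3=0$ the matrices appearing there are $\wt D$ or
$[\rho^{-1}\wt D\ \ \wt C]$ with $\rho\in\{1,\sqrt2\}$.

\begin{remark}\label{rem:EB}
The remaining real case in \cite{MMS} is $\cP=\{E,B\}$. Here the preceding proof
applies to $A/\lambda$ and the real matrix $\Delta_E$ in place of $A$ and $\Delta$.
It shows that the real error is finite if and only if $x_3=0$ and
$x_1^T(J-R)x_2=0$. Its square is then $\nf{\wt D}^2+\nf{\wt C}^2$, with $\wt D$
formed from $A/\lambda$. This is the value in \cite[Theorem~4.19(2)]{MMS}, but the
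condition $\lambda x_2^TEx_1=0$ stated there has to be replaced by the one above.
For instance, $J=E=0$, $R=I_2$, $x_1=[1\ \ i]^T$, $x_2=\bar x_1$, $x_3=0$ satisfy
the stated condition, whereas $x_1^T(J-R)x_2=-2$.
\end{remark}

\section{Exact symmetry-structure-preserving eigenpair backward errors}
\label{sec:exact}

The gap in Theorem~\ref{thm:main}, 2) arises because $D$ need not minimize the
weighted norm $f$. This quadratic minimization decouples in the singular vectors
of $Q_2Q_1$.

\begin{theorem}\label{thm:exact}
In the setting of Theorem~\ref{thm:main}, let $a,b>0$ and let $x$ be admissible.
Let $Q_2Q_1=V_2\Sigma V_1^H$ be a singular value decomposition with unitary
$V_1,V_2$ and $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$. Set
\[
G=V_2^HQ_2DQ_1V_1,\qquad \omega^\pm_{jk}=a+b\pm(b-a)\sigma_j\sigma_k .
\]
Then
\[
\eta^{\cS}(\cP,\lambda,x)^2=\frac{\nf{D_+}^2}{a}+\frac{\nf{D_-}^2}{b}+\nf{C}^2
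-\frac{(b-a)^2}{2ab}\sum_{j,k=1}^n\left(\frac{|(G_+)_{jk}|^2}{\omega^+_{jk}}
+\frac{|(G_-)_{jk}|^2}{\omega^-_{jk}}\right).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:feas2} and the equality case of \eqref{eq:f}, the squared error is
$\nf{C}^2$ plus the minimum of $f(D+Z)$ over all $Z$ with $Z=Q_1ZQ_2$. From
$\re\trace(\Delta^2)=\nf{\Delta_+}^2-\nf{\Delta_-}^2$ we get
$2ab\,f(\Delta)=(a+b)\nf{\Delta}^2+(b-a)\re\trace(\Delta^2)$. With
\eqref{eq:pyth} this gives
\[
2ab\,\big(f(D+Z)-f(D)\big)=(a+b)\nf{Z}^2+(b-a)\re\trace(Z^2+2DZ).
\]
Write $Z=Q_1V_1YV_2^HQ_2$ with arbitrary $Y\in\C^{n,n}$. Then
$\trace(Z^2)=\trace(Y\Sigma Y\Sigma)$ and $\trace(DZ)=\trace(GY)$. Moreover
$\nf{Z}\le\nf{Y}$, and each $Z$ is obtained with equality from $Y=V_1^HZV_2$. The
minimum is therefore unchanged if $\nf{Z}$ is replaced by $\nf{Y}$. After this
replacement and the splitting $Y=Y_++Y_-$, the right-hand side becomes
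\[
\sum_{\pm}\sum_{j,k=1}^n\Big(\omega^\pm_{jk}\,|(Y_\pm)_{jk}|^2
\pm2(b-a)\re\big(\overline{(G_\pm)_{jk}}\,(Y_\pm)_{jk}\big)\Big).
\]
All $\omega^\pm_{jk}$ are positive because $0\le\sigma_j\le1$. Each summand is
thus minimal at $(Y_\pm)_{jk}=\mp(b-a)(G_\pm)_{jk}/\omega^\pm_{jk}$, with value
$-(b-a)^2|(G_\pm)_{jk}|^2/\omega^\pm_{jk}$. Since
$\omega^\pm_{jk}=\omega^\pm_{kj}$, these entries do form a Hermitian matrix $Y_+$
and a skew-Hermitian matrix $Y_-$.
\end{proof}

In particular, the upper bound in Theorem~\ref{thm:main} is attained if and only
if $a=b$ or $Q_2DQ_1=0$.

\begin{example}
In \cite[Example~4.11]{MMS} one has $\cP=\{R,E\}$, $\lambda=i/4$, $E=B=0$,
$S=I_2$, $x_1=x_3=0$, and
\[
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
R=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
x_2=\begin{bmatrix}1\\1\end{bmatrix}.
\]
Then $a=1$, $b=1/16$, $C=0$, $\Sigma=\diag(1,0)$, and
\[
D=-\frac12\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad
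V_1=V_2=\frac1{\sqrt2}\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad
G=-\frac12\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
Theorem~\ref{thm:main} places $\eta^{\cS}(\cP,\lambda,x)^2$ between $1/2$ and
$19/8$. By Theorem~\ref{thm:exact}, its value is $19/8-225/136=49/68$.
\end{example}

\section{Conclusions}

For the pencil \eqref{eq:L} and a nonzero purely imaginary $\lambda$, the main
theorem of \cite{MMS} follows by projecting $J-R+\lambda E$ and $B$ onto the
subspaces determined by Lemma~\ref{lem:ker}. The choice among the blocks $J,R,E$
enters only through the weights $a$ and $b$. The table lists these weights and the
corresponding results of \cite{MMS}. Theorem~\ref{thm:main} applies in every row,
and the last column shows which of our other results supplement it. We have not
determined the symmetry-structure-preserving eigenvalue backward errors for
$a\ne b$.

\begin{center}
\begin{tabular}{|l|c|c|l|l|}
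\hline
$\cP$ & $a$ & $b$ & results in \cite{MMS} & supplement\\ \hline
$J,E$ & $0$ & $1+|\lambda|^2$ & Theorems 4.3, 4.6 & Theorem \ref{thm:JE}\\
$R,E$ & $1$ & $|\lambda|^2$ & Theorems 4.7, 4.10 & Theorem \ref{thm:exact} (exact value)\\
$J,R$ & $1$ & $1$ & Theorem 4.14 & Theorem \ref{thm:real} (real)\\
$J,B$ & $0$ & $1$ & Theorem 4.17 & Theorem \ref{thm:real} (real)\\
$R,B$ & $1$ & $0$ & Remark 4.18 & Theorem \ref{thm:real} (real)\\
$E,B$ & $0$ & $|\lambda|^2$ & Theorem 4.19 & Remark \ref{rem:EB} (real, corrected)\\
$J,R,B$ & $1$ & $1$ & Theorems 5.3, 5.4 & Theorem \ref{thm:real} (real)\\
$R,E,B$ & $1$ & $|\lambda|^2$ & Theorem 5.7 & Theorem \ref{thm:exact} (exact value)\\
$J,E,B$ & $0$ & $1+|\lambda|^2$ & Remark 5.8 & --\\
$J,R,E$ & $1$ & $1+|\lambda|^2$ & Theorem 5.11 & Theorem \ref{thm:exact} (exact value)\\
$J,R,E,B$ & $1$ & $1+|\lambda|^2$ & Theorem 6.3 & Theorem \ref{thm:exact} (exact value)\\
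\hline
\end{tabular}
\end{center}

\end{document}
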